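\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\ba{{\bf a}}
\def\bb{{\bf b}}
\def\bh{{\bf h}}
\def\bp{{\bf p}}
\def\bt{{\bf t}}
\def\bu{{\bf u}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\RR{{\mathbb R}}
\def\FF{{\mathbb F}}
\def\cA{{\cal A}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cR{{\cal R}}
\def\Acc{{\rm Acc}}

\title{Symmetry and Inapproximability for Submodular Polynomials of Low Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vondr\'ak's symmetry gap theorem turns a strongly symmetric instance of submodular maximization with gap $\gamma$ into an exponential lower bound on the number of value queries needed for a $(\gamma+\epsilon)$-approximation. As polynomials, its hard functions have degree linear in the size $m$ of the ground set. We show that every symmetry gap remains a barrier at all degrees, down to a constant.

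First, for every $d$ between a constant and $m$, a $(\gamma+\epsilon)$-approximation for submodular functions of degree at most $d$ requires $(em/d)^{\Omega(d)}$ value queries. This is optimal up to the constant in the exponent, and the case $d=m$ is the original theorem. Second, for some constant $d$, no polynomial-time algorithm achieves $\gamma+\epsilon$ even when it is given the list of coefficients, unless NP has randomized subexponential-time algorithms. The earlier computational version of the theorem, due to Dobzinski and Vondr\'ak, concerns functions that are evaluated by a list-decoding algorithm. Both of our results require only invariance of the constraint, so the assumption of strong symmetry can be dropped.

As applications, we obtain both kinds of hardness for low-degree nonmonotone functions at the factor $\frac{8}{17}$ under a matroid or cardinality constraint, and at every constant factor under a matroid base constraint.
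\end{abstract}

\section{Introduction}

A function $f:2^X\to\RR$ is {\em submodular} if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq X$, and {\em monotone} if adding elements never decreases its value. We study the problem $\max\{f(S):S\in\cF\}$, where $f$ is nonnegative and submodular and $\cF$ is a family of feasible sets.

Most of the sharp lower bounds for this problem concern algorithms that access $f$ through a value oracle. Examples are the thresholds $1-1/e$ for monotone functions under a cardinality constraint \cite{NW78} and $1/2$ for unconstrained maximization \cite{FMV07,BFNS12}. Vondr\'ak \cite{Von13} derived such bounds from a single principle, the {\em symmetry gap}, which has since been the main source of new ones \cite{OV11,FK26}.

These proofs use functions that coincide with a fixed reference function on almost all sets and depart from it only near a hidden solution. Many objectives cannot behave in this way. Cuts of hypergraphs with small edges, coverage functions of bounded frequency, and more generally all sums of terms with few variables are polynomials of low degree, and such a polynomial is determined by few of its values. We ask how much of the hardness survives when the degree is bounded.

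\medskip
\noindent{\bf Multilinear extension and degree.}
The multilinear extension of $f$ is
$$F(\bx)=\sum_{S\subseteq X}f(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).$$
The {\em degree} of $f$ is the degree of $F$. By M\"obius inversion, a function of degree at most $d$ on $m$ elements is determined by its values on the sets of size at most $d$. Hence
$$\sum_{i\le d}\binom mi\le (em/d)^d$$
value queries suffice to maximize it exactly, under any known constraint. This leaves two questions. Can the symmetry gap be beaten with substantially fewer queries? And when $d$ is a constant, so that $F$ can be written down in polynomial time, can it be beaten efficiently?

\subsection{Our results}

We answer both questions in the negative, for every symmetry gap. The first answer is unconditional. The second assumes ${\rm NP}\not\subseteq{\rm RSUBEXP}$, where ${\rm RSUBEXP}=\bigcap_{\delta>0}{\rm RTIME}(2^{n^\delta})$.

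\paragraph{Concrete results}
We begin with the consequences for matroid constraints.

\begin{theorem}\label{thm:concrete}
Consider the maximization of a nonnegative submodular function of degree at most $d$ in one of two settings:
\begin{itemize}
\item under a partition matroid constraint or a cardinality constraint, with $\gamma=8/17$;
\item over the bases of a matroid with fractional base packing number $\frac{j}{j-1}$, where $j\ge2$, with $\gamma=1-e^{-1/j}$.
\end{itemize}
For every $\epsilon>0$ there are $c>0$ and $d_0$ such that, for infinitely many ground set sizes $m$ and all $d_0\le d\le m$, a $(\gamma+\epsilon)$-approximation requires more than $(em/d)^{cd}$ value queries. Unless ${\rm NP}\subseteq{\rm RSUBEXP}$, there is also a constant $d$ for which no randomized polynomial-time algorithm achieves $\gamma+\epsilon$, given the coefficients of the objective.
\end{theorem}

The constants are those obtained for functions of unrestricted degree by Feldman and Kuhnle \cite{FK26} and by Oveis Gharan and Vondr\'ak \cite{OV11}.

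\medskip
\noindent{\bf Hardness from the symmetry gap.}
We use the notions of \cite{Von13}. Let $\cG$ be a group of permutations of $X$. An instance $\max\{f(S):S\in\cF\}$ is {\em invariant} under $\cG$ if every $\sigma\in\cG$ preserves $f$ and maps $\cF$ to itself. The {\em symmetrization} $\bar\bx$ of $\bx\in\RR^X$ has coordinates $\bar x_j=\E_{\sigma\in\cG}[x_{\sigma(j)}]$. Let $P(\cF)$ be the convex hull of $\{\one_S:S\in\cF\}$.

\begin{definition}[Symmetry gap]
The symmetry gap of an invariant instance is $\gamma=\overline{OPT}/OPT$, where $OPT=\max\{F(\bx):\bx\in P(\cF)\}$ and $\overline{OPT}=\max\{F(\bar\bx):\bx\in P(\cF)\}$.
\end{definition}

We assume $OPT>0$ and scale $f$ so that $OPT=1$. We write $k=|X|$.

\begin{definition}[Refinement]
Let $|N|=n$. For $\bx\in[0,1]^{N\times X}$, let $\bp(\bx)\in[0,1]^X$ be the average of the $n$ rows of $\bx$. The refinement of $\cF$ with $n$ rows is $\cF_n=\{S\subseteq N\times X:\bp(\one_S)\in P(\cF)\}$.
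\end{definition}

Theorem 1.8 of \cite{Von13} states that beating $\gamma$ on refinements takes exponentially many value queries. It assumes that the instance is {\em strongly symmetric}, which means that, in addition to invariance, membership of $S$ in $\cF$ depends only on $\overline{\one_S}$. Our first main result is the following.

\begin{theorem}\label{thm:query}
Let $\max\{f(S):S\in\cF\}$ be an instance of nonnegative (optionally monotone) submodular maximization that is invariant under $\cG$ and has symmetry gap $\gamma$. For every $\epsilon>0$ there are $c>0$ and $d_0$ with the following property. Let $m=kn$ and $d_0\le d\le m$. For every randomized algorithm that makes at most
$$(em/d)^{cd}$$
value queries and returns a set in $\cF_n$, there is a nonnegative (optionally monotone) submodular function $\tilde f$ of degree at most $d$ on which its expected value is less than $(\gamma+\epsilon)\max\{\tilde f(S):S\in\cF_n\}$.
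\end{theorem}

Thus beating the symmetry gap costs, up to a fixed power, as many queries as interpolating the whole function. For $d=m$ the bound is $e^{cm}$, which gives the theorem of \cite{Von13}. For constant $d$ the query complexity is polynomial, and our second main result shows that a computational barrier remains.

\begin{theorem}\label{thm:explicit}
Consider an instance as in Theorem~\ref{thm:query}, and let $\epsilon,\delta>0$. There are a constant $d$ and a deterministic algorithm that, given a 3CNF formula $\varphi$ with $v$ variables, runs in time $2^{O(v^\delta)}$ and outputs a set $N$, of size $n$, and the rational coefficients of a function $\tilde f:2^{N\times X}\to\RR$ of degree at most $d$. If $\varphi$ has at most one satisfying assignment, then $\tilde f$ is nonnegative (optionally monotone) submodular, and
\begin{enumerate}
\item if $\varphi$ is unsatisfiable, then $\max\{\tilde f(S):S\in\cF_n\}\le\gamma+\epsilon$;
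\item if $\varphi$ is satisfiable, then $\max\{\tilde f(S):S\in\cF_n\}\ge1-\epsilon$.
\end{enumerate}
Consequently, unless ${\rm NP}\subseteq{\rm RSUBEXP}$, for every $\epsilon>0$ there is a constant $d$ such that no randomized polynomial-time algorithm achieves a $(\gamma+\epsilon)$-approximation on refinements of $\cF$ for nonnegative (optionally monotone) submodular polynomials of degree at most $d$, given by their coefficients.
\end{theorem}

\medskip
\noindent{\bf Strong symmetry.}
This assumption was added in the erratum in \cite{Von13}. In the construction there, a secret relabeling is applied to the objective and to the constraint, and so the constraint may reveal it. We relabel only the objective, and invariance is enough to keep the hidden solution feasible. Feldman and Kuhnle \cite{FK26} have noted that strong symmetry is unnecessary for {\em parallel} refinements, in which every row must belong to $\cF$. Our hidden solutions are of this kind, so our proofs cover both notions of refinement.

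\medskip
\noindent{\bf Related work.}
The closest predecessor of Theorem~\ref{thm:explicit} is due to Dobzinski and Vondr\'ak \cite{DV12}. They transfer symmetry gaps to succinctly described functions, assuming ${\rm NP}\ne{\rm RP}$. From them we take the idea of letting the hidden labeling encode the unique satisfying assignment of a formula. Their objective is evaluated by list-decoding the entire input set, whereas ours is a sum of terms of constant size. The price is a stronger complexity assumption, of the type used by Khot \cite{Kho06}.

For particular problems, hardness was already known for explicit objectives: $1-1/e$ for maximum coverage \cite{Fei98}, and for unconstrained maximization $3/4$ \cite{FMV07} and, under the Unique Games Conjecture, $0.695$ \cite{Aus10}. Du \cite{Du26} treats explicit quadratic objectives. In the instances of \cite{Fei98,FMV07,Aus10}, each term of the objective is submodular by itself. In ours only the sum is submodular, and this is a promise on the input. We do not know whether Theorem~\ref{thm:explicit} holds with individually submodular terms.

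Recent work on the symmetry gap has lowered the hardness constants for specific constraints; see \cite{FK26,AL26,Thr26}. We leave the ratio $\gamma$ unchanged and shrink the class of functions on which it cannot be beaten.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:app} derives Theorem~\ref{thm:concrete} and other applications. Section~\ref{sec:query} proves Theorem~\ref{thm:query}, and Section~\ref{sec:explicit} proves Theorem~\ref{thm:explicit}. The Appendix contains an algebraic encoding of satisfiability.

\section{From symmetry to low-degree hardness: applications}\label{sec:app}

Each application consists of one invariant instance, to which both main theorems apply.

\medskip
\noindent{\bf Matroid independence and cardinality constraints.}
Feldman and Kuhnle \cite[Corollary 3.4]{FK26} construct, for every integer $t$, an invariant instance with a constraint of the form $|S\cap A|\le1$ and gap at most $\frac8{17}+\frac1t$. Its refinements are partition matroids. In \cite[Section 4.2]{FK26} they obtain the same limiting bound with a cardinality constraint, whose refinements are again cardinality constraints. This gives the first case of Theorem~\ref{thm:concrete}.

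\medskip
\noindent{\bf Matroid bases.}
The following instance is from \cite{OV11}. Let $A$ be the union of disjoint sets $A_1,\ldots,A_j$ of size $t$, and let $B=\{b_1,\ldots,b_j\}$. A set is feasible if it has one element in $A$ and $j-1$ elements in $B$. Let $f(S)$ count the indices $i$ with $S\cap A_i\ne\emptyset$ and $b_i\notin S$. The group permutes the pairs $(A_i,b_i)$ and the elements inside each $A_i$. The optimum is $1$, and the only symmetric feasible point has value $1-(1-\frac1{jt})^t$, which tends to $1-e^{-1/j}$. The refinements are the bases of partition matroids with fractional packing number $\frac j{j-1}$. This gives the second case of Theorem~\ref{thm:concrete}. Taking $j$ large rules out any given constant factor at some constant degree.

\medskip
\noindent{\bf The classical instances.}
The cut function of one edge has gap $1/2$ without constraints. The monotone function $\min\{|S|,1\}$ on $k$ elements has gap $1-(1-1/k)^k$ under the constraint $|S|\le1$ \cite{Von13}. Hence the query bounds of \cite{FMV07,NW78} also extend to all degrees above a constant.

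\medskip
\noindent{\bf An instance without strong symmetry.}
The family $\{\{1,2\},\{2,3\},\{3,4\},\{4,1\}\}$ with the cyclic group is given in \cite{Von13} as an example outside the scope of the theorem there. With the cut function of the edges $\{1,3\}$ and $\{2,4\}$ it has gap $1/2$, and our theorems apply to it directly.

\section{From symmetry to low-degree hardness: the query bound}\label{sec:query}

\paragraph{The roadmap}
The proof in \cite{Von13} makes the hard function equal to a symmetric reference function near the symmetric vectors. Two distinct polynomials cannot agree on an open set, so we only make them agree to high order. An exact value query could still detect the difference. We mask it with a random polynomial, small enough to preserve submodularity, and bound the information in the answers. This last step is the usual chain-rule argument for adaptive Gaussian measurements; compare \cite{ACD13}.

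\medskip
We write $\|\cdot\|$ for the Euclidean norm. We write $\|\cdot\|_{C^2}$ for the largest absolute value, on the cube, of a function and of its partial derivatives of order at most two. Statements about first derivatives that are marked (M) apply when $f$ is monotone.

We use two elementary facts. First, by integration, bounds on the first or second partial derivatives of a function on a cube give the same bounds on its first or second differences at the vertices. So nonpositive second partial derivatives give a submodular set function. Second, write a maximizer of $F$ over $P(\cF)$ as a convex combination of feasible sets, and round the weights to multiples of $1/n$. This gives, for every $n$, sets $S_1,\ldots,S_n\in\cF$ with
\begin{equation}\label{eq:round}
F\Big(\frac1n\sum_{i=1}^n\one_{S_i}\Big)\ge1-O(1/n).
\end{equation}
For any $\sigma_1,\ldots,\sigma_n\in\cG$, the set whose $i$-th row is $\sigma_i(S_i)$ belongs to $\cF_n$, since each of its rows belongs to $\cF$.

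The first lemma is a version of \cite[Lemma 3.2]{Von13} with strict inequalities. The second replaces its functions by polynomials. We prove both at the end of this section.

\begin{lemma}\label{lem:smooth}
For every $\alpha\in(0,1)$ there are $r,\tau\in(0,\alpha]$ and smooth functions $\hat F,\hat G:[0,1]^X\to[\tau,\infty)$ such that:
\begin{enumerate}
\item $\hat G(\bx)=\hat F(\bar\bx)$ and $|\hat F(\bx)-F(\bx)|\le\alpha$ for all $\bx$.
\item The difference $K=\hat F-\hat G$ vanishes whenever $\|\bx-\bar\bx\|\le r$.
\item All second partial derivatives of $\hat F$ and $\hat G$, including the pure ones, are at most $-\tau$.
\item {\rm (M)} All first partial derivatives of $\hat F$ and $\hat G$ are at least $\tau$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:poly}
In the setting of Lemma~\ref{lem:smooth}, there are an integer $C_0$, a polynomial $G_0$ of degree at most $C_0$, and for every integer $\ell\ge1$ a polynomial $K_\ell(\ba,\bb)$ in variables $\ba,\bb\in\RR^X$, such that:
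\begin{enumerate}
\item $K_\ell$ has degree at most $C_0\ell$, and the absolute values of its coefficients sum to at most $C_0^\ell$.
\item Every monomial of $K_\ell$ has degree at least $2\ell$ in $\bb$.
\item $\|G_0(\bar\bx)+K_\ell(\bar\bx,\bx-\bar\bx)-\hat F(\bx)\|_{C^2}\le\tau/2$.
\end{enumerate}
\end{lemma}

\paragraph{Construction}
Fix $\ell\ge1$ with $d':=C_0\ell\le m=kn$. For $\sigma=(\sigma_i)_{i\in N}\in\cG^N$ and $\bx\in[0,1]^{N\times X}$, define $\xi^\sigma(\bx)\in[0,1]^X$ by
$$\xi^\sigma_j(\bx)=\frac1n\sum_{i\in N}x_{i,\sigma_i(j)}.$$
For every $\sigma$, the symmetrization of $\xi^\sigma(\bx)$ equals the symmetrization $\bar\bp(\bx)$ of $\bp(\bx)$. Put
$$g(\bx)=G_0(\bar\bp(\bx)),\qquad h_\sigma(\bx)=K_\ell\big(\bar\bp(\bx),\,\xi^\sigma(\bx)-\bar\bp(\bx)\big).$$
We identify sets with their indicator vectors. To define the mask, let
$$\cH=\bigoplus_{i=0}^{d'}\big(\RR^{N\times X}\big)^{\otimes i},\qquad \bu(S)=\bigoplus_{i=0}^{d'}\big(\one_S/\sqrt m\big)^{\otimes i}\in\cH.$$
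Let $Z$ be a standard Gaussian vector in $\cH$, and let $\nu(S)=n^{-4}\langle Z,\bu(S)\rangle$. The hard function is
$$\tilde f=g+h_\sigma+\nu,$$
where $\sigma$ is uniformly random and independent of $Z$. Its degree is at most $d'$.

The next lemma says that $h_\sigma$ is nearly orthogonal to every fixed subspace of small dimension.

\begin{lemma}\label{lem:proj}
There are vectors $\bh_\sigma\in\cH$ with $h_\sigma(S)=\langle\bh_\sigma,\bu(S)\rangle$ for all $S$, such that the orthogonal projection $\Pi_V$ onto any subspace $V\subseteq\cH$ satisfies
$$\E_\sigma\|\Pi_V\bh_\sigma\|^2\le\dim V\cdot(C_1\ell/n)^\ell,\qquad\mbox{where } C_1=8C_0^2k^{C_0}.$$
\end{lemma}

\begin{proof}
Let $\pi_{jl}$ be the probability that a random element of $\cG$ maps $j$ to $l$. Define $\ba_j,\bb_j^\sigma\in\RR^{N\times X}$ by
$$(\ba_j)_{i,l}=\sqrt{k/n}\;\pi_{jl},\qquad(\bb^\sigma_j)_{i,l}=\sqrt{k/n}\;\big(\one[\sigma_i(j)=l]-\pi_{jl}\big).$$
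Their inner products with $\bx/\sqrt m$ are $\bar p_j(\bx)$ and $\xi_j^\sigma(\bx)-\bar p_j(\bx)$. Every row of either vector has norm at most $\sqrt{k/n}$. The rows of $\bb_j^\sigma$ are independent and have mean zero.

Let $\sigma'$ be an independent copy of $\sigma$, and let $Y_j=\langle\bb_j^\sigma,\bb_j^{\sigma'}\rangle/k$. This is a sum of $n$ independent terms of mean zero and absolute value at most $1/n$. Hoeffding's inequality gives $\Pr[|Y_j|\ge y]\le2e^{-ny^2/2}$, and hence
$$\E[Y_j^{4\ell}]\le2\,(2\ell)!\,(2/n)^{2\ell}\le(8\ell/n)^{2\ell}.$$

Consider one monomial of $K_\ell$. Let $\bt_\sigma\in\cH$ be the tensor product, in a fixed order, of the vectors $\ba_j$ and $\bb_j^\sigma$ that correspond to its factors. The value of the monomial at $S$ is $\langle\bt_\sigma,\bu(S)\rangle$. The number $\langle\bt_\sigma,\bt_{\sigma'}\rangle$ is a product of at most $d'$ inner products, each at most $k$ in absolute value, and at least $2\ell$ of them have the form $kY_j$. By H\"older's inequality,
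$$\E\langle\bt_\sigma,\bt_{\sigma'}\rangle^2\le k^{2d'}(8\ell/n)^{2\ell}.$$
The left side is the squared Frobenius norm of the matrix $\E[\bt_\sigma\bt_\sigma^{\top}]$. So the eigenvalues of this matrix are at most $k^{d'}(8\ell/n)^\ell$, and $\E\|\Pi_V\bt_\sigma\|^2\le\dim V\cdot k^{d'}(8\ell/n)^\ell$.

Let $\bh_\sigma$ be the linear combination of these tensors with the coefficients of $K_\ell$. By the triangle inequality in $L^2$, the bound grows by a factor of at most $C_0^{2\ell}$.
\end{proof}

\begin{lemma}\label{lem:tv}
Consider a deterministic algorithm that makes at most $T$ value queries. Let $\mu_0$ and $\mu_\sigma$ be the distributions, over $Z$, of its output on the oracles $g+\nu$ and $g+h_\sigma+\nu$. Then their total variation distance satisfies
$$\E_\sigma[d_{TV}(\mu_0,\mu_\sigma)]\le\big(n^8\,T\,(C_1\ell/n)^\ell\big)^{1/2}.$$
\end{lemma}

\begin{proof}
The function $g$ is fixed. So a query $S$ reveals the inner product of $\bu(S)$ with $Z$ in the first case, and with $Z+n^4\bh_\sigma$ in the second. Apply Gram--Schmidt orthonormalization to the vectors $\bu(S)$ as they arrive, skipping any that lie in the span of earlier ones. The output is then a function of the inner products with adaptively chosen orthonormal vectors.

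Given the past, the inner product with the next such vector $\bu$ has distribution ${\cal N}(0,1)$ in the first case and ${\cal N}(n^4\langle\bh_\sigma,\bu\rangle,1)$ in the second. By the chain rule for relative entropy,
$$D_{KL}(\mu_0\,\|\,\mu_\sigma)\le\tfrac12n^8\,\E_Z\|\Pi_V\bh_\sigma\|^2,$$
where $V$ is the span of the query vectors in the run on $g+\nu$. This subspace has dimension at most $T$ and does not depend on $\sigma$. Average over $\sigma$, and apply Lemma~\ref{lem:proj}, Pinsker's inequality and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Choose $\alpha\in(0,\frac13)$ with $\frac{\gamma+2\alpha}{1-3\alpha}<\gamma+\epsilon/2$. Set
$$C_2=\max\{C_0,\,ekC_1\},\qquad c=\frac1{4C_2},\qquad d_1=\lceil9/c\rceil,\qquad\ell=\lfloor d/C_2\rfloor.$$
We take $d_0\ge d_1$. Then $d'\le d$ and $\ell\ge2cd$. Below, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $d$. Since $n\ge d_0/k$, we can make it as small as we wish by the choice of $d_0$.

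Call $Z$ {\em small} if $|\nu(S)|\le\tau/(8n^2)$ for all $S$. Each $\nu(S)$ is a centered Gaussian of variance at most $(d'+1)n^{-8}\le2kn^{-7}$. By a union bound, $Z$ fails to be small with probability at most $2^{kn+1}e^{-\tau^2n^3/(256k)}=o(1)$.

Suppose that $Z$ is small. Each coordinate of $\bx$ enters exactly one coordinate of $\xi^\sigma(\bx)$, with coefficient $1/n$. By Lemmas \ref{lem:smooth} and \ref{lem:poly}, the function $g+h_\sigma$ therefore has values at least $\tau/2$, second differences at most $-\tau/(2n^2)$, and (M) first differences at least $\tau/(2n)$. Hence $\tilde f$ is nonnegative and submodular, and it is monotone if $f$ is. Moreover,
\begin{equation}\label{eq:close}
|\tilde f(S)-\hat F(\xi^\sigma(S))|\le\tau\le\alpha\qquad\mbox{for all }S.
\end{equation}
The feasible set with rows $\sigma_i(S_i)$ has $\xi^\sigma=\frac1n\sum_i\one_{S_i}$. By (\ref{eq:round}) and (\ref{eq:close}), the optimum of $\tilde f$ over $\cF_n$ is at least $1-3\alpha$ for large $n$.

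Now fix the random choices of the algorithm. We may assume that it makes at most $T=(em/d)^{cd}$ queries and returns a feasible set on every oracle, submodular or not. We have $C_1\ell/n\le d/(em)$, and $(em/d)^d$ increases with $d$ for $d\le m$. Therefore
$$n^8\,T\,(C_1\ell/n)^\ell\le n^8(em/d)^{-cd}\le n^8(em/d_1)^{-9}=o(1).$$
On the oracle $g+\nu$, the output $S$ is independent of $\sigma$. For fixed $S$, each coordinate of $\xi^\sigma(S)$ is an average of $n$ independent bits, and $\E_\sigma[\xi^\sigma(S)]=\bar\bp(S)$. So $\|\xi^\sigma(S)-\bar\bp(S)\|>r$ with probability at most $k/(nr^2)$. By Lemma~\ref{lem:tv}, the same event has probability $o(1)$ for the output on $\tilde f$.

If this event does not occur and $Z$ is small, then (\ref{eq:close}) and $\bp(S)\in P(\cF)$ give
$$\tilde f(S)\le\hat F(\bar\bp(S))+\alpha\le F(\bar\bp(S))+2\alpha\le\gamma+2\alpha.$$
Thus, conditioned on $Z$ being small, the expected ratio of the output value to the optimum is at most $\gamma+\epsilon/2+o(1)<\gamma+\epsilon$. This remains true after averaging over the random choices of the algorithm. Hence it holds for some fixed $\sigma$ and some fixed small $Z$.
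\end{proof}

It remains to prove the two approximation lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We follow the plan of \cite{Von13}, with a logarithmic cutoff. Let $G(\bx)=F(\bar\bx)$, $H=F-G$ and $D(\bx)=\|\bx-\bar\bx\|^2$. Symmetrization is an orthogonal projection with a doubly stochastic matrix. Hence $G$, like $F$, is nonnegative, has nonpositive second partial derivatives, and (M) has nonnegative first partial derivatives.

The gradient $\nabla F(\bar\bx)$ is invariant under $\cG$, and $\nabla G(\bar\bx)$ is its symmetrization. So both $H$ and $\nabla H$ vanish at $\bar\bx$. Taylor's theorem gives $|H|=O(D)$ and $\|\nabla H\|=O(\sqrt D)$, with constants that depend only on $f$.

Fix a smooth $\chi:\RR\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\tau\in(0,1)$, let $\phi(\bx)=\chi(\tau\ln D(\bx))$, with $\phi=0$ where $D=0$. This function is smooth, and it vanishes when $\sqrt D\le r:=e^{-1/\tau}$. Its first derivatives are $O(\tau/\sqrt D)$ and its second derivatives are $O(\tau/D)$.

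By the product rule, each first or second partial derivative $\partial$ satisfies
$$\big|\partial(G+\phi H)-\big((1-\phi)\,\partial G+\phi\,\partial F\big)\big|\le C\tau$$
for a constant $C$ independent of $\tau$. Let $J(\bx)=1+3k\sum_jx_j-(\sum_jx_j)^2$. On the cube, $J$ and its first partial derivatives are at least $1$. Its second partial derivatives equal $-2$, and $J(\bar\bx)=J(\bx)$. Define
$$\hat F=G+\phi H+(C+1)\tau J,\qquad\hat G=G+(C+1)\tau J.$$
The required bounds on values and derivatives follow, as do $\hat G(\bx)=\hat F(\bar\bx)$ and item 2. Finally, $\phi=1$ when $D\ge e^{-1/\tau}$, so $|\hat F-F|=O(e^{-1/\tau}+\tau)$. Take $\tau$ small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Polynomials are dense in the $C^2$ norm. Choose $G_0$ within $\tau/4$ of $\hat F$ in this norm. Since symmetrization is doubly stochastic, $\|G_0(\bar\bx)-\hat G(\bx)\|_{C^2}\le\tau/4$.

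Let $s(\bx)=\|\bx-\bar\bx\|^2/k\in[0,1]$ and $s_0=r^2/(2k)$. Fix a smooth $\psi:[0,1]\to[0,1]$ that equals $0$ on $[0,s_0]$ and $1$ on $[2s_0,1]$. Then $K(\bx)\psi(s(\bx))=K(\bx)$. So a sufficiently good polynomial approximation $K_0$ of $K$ satisfies $\|K_0(\bx)\psi(s(\bx))-K(\bx)\|_{C^2}\le\tau/8$.

The Bernstein polynomials
$$\psi_j(s)=\sum_{i=0}^j\psi(i/j)\binom ji s^i(1-s)^{j-i}$$
converge to $\psi$ uniformly, together with their first two derivatives \cite{Lor53}. Choose an integer $B\ge1/s_0$ such that $\|K_0(\bx)\psi_j(s(\bx))-K(\bx)\|_{C^2}\le\tau/4$ for all $j\ge B$. Define
$$K_\ell(\ba,\bb)=K_0(\ba+\bb)\,\psi_{B\ell}\big(\|\bb\|^2/k\big).$$
Item 3 holds by the choice of $B$. The terms of $\psi_{B\ell}$ with $i\le\ell$ vanish, so $s^\ell$ divides $\psi_{B\ell}(s)$. This gives item 2. The absolute values of the coefficients of $\psi_j$ sum to at most $\sum_i\binom ji2^{j-i}=3^j$, and those of $\|\bb\|^2/k$ sum to $1$. This gives item 1 for a large enough $C_0$.
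\end{proof}

\section{From symmetry to low-degree hardness: explicit polynomials}\label{sec:explicit}

\paragraph{The roadmap}
The hidden labeling now encodes a satisfying assignment, and the reduction must write down the objective without knowing it. We make the objective an average of local functions. Each one reads a constant number of coordinates, and adds a copy of $K$ for every local labeling that passes a test.

A local function can fail to be submodular when its input is correlated with two such labelings. We will show that this is rare. Rarity on average would not suffice, because submodularity must hold for every pair of elements. The main point, Lemma~\ref{lem:sound}, is that failure stays rare when we condition on the positions of two generic queries. The remaining pairs of queries are few enough to be handled by a small correction term.

\subsection{Algebraic tools}

Let $\FF=\FF_q$ for a prime $q$. The first tool is an encoding of satisfiability in the style of algebraic probabilistically checkable proofs \cite{ALMSS98}, with exactly one encoding for each satisfying assignment. It is proved in the Appendix.

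\begin{lemma}\label{lem:verifier}
For every $\delta>0$ there are integers $\Delta,t$ such that the following holds for each fixed prime $q>4\Delta$. With a 3CNF formula $\varphi$ on $v$ variables one can associate an integer $2\le M=O(v^\delta)$, a set $\cR=\FF^{O(M)}$, and, for each $\rho\in\cR$, points $z_1,\ldots,z_t\in\FF^M$ and a set $\Acc_\rho\subseteq\FF^t$, computable in polynomial time. Say that $\rho$ {\em accepts} a polynomial $Q$ on $\FF^M$ of degree at most $\Delta$ if $(Q(z_1),\ldots,Q(z_t))\in\Acc_\rho$. Call $Q$ {\em valid} if every $\rho$ accepts it. Then:
\begin{enumerate}
\item The valid polynomials are in bijection with the satisfying assignments of $\varphi$.
\item Any other polynomial of degree at most $\Delta$ is accepted by at most a $4\Delta/q$ fraction of $\cR$.
\end{enumerate}
\end{lemma}

The second tool is the line--point low-degree test, first analyzed in this regime by Arora and Sudan \cite{AS03}. The following statement is a special case of \cite[Theorem 1.5]{HKSS23}.

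\begin{theorem}\label{thm:ldt}
For all $\theta>0$ and $\Delta$ there is $q_0$ such that the following holds for every prime $q\ge q_0$, every $M\ge2$ and every $U:\FF^M\to\FF$. Suppose that, on a uniformly random line, the best univariate polynomial of degree at most $\Delta$ agrees with $U$ on at least a $2\theta$ fraction of the points in expectation. Then some polynomial on $\FF^M$ of total degree at most $\Delta$ agrees with $U$ on at least a $\theta$ fraction of $\FF^M$.
\end{theorem}

We also need a standard bound on list sizes. Recall that two distinct polynomials of degree at most $\Delta$ agree on at most a $\Delta/q$ fraction of the points.

\begin{lemma}\label{lem:list}
Let $L\ge1$, $\mu\in(0,1]$, $L'=\lceil2L/\mu\rceil$ and $q>\Delta L'^2$. Suppose that $A(z)\subseteq\FF$ and $|A(z)|\le L$ for each $z\in\FF^j$. Then fewer than $L'$ polynomials $a$ of degree at most $\Delta$ satisfy $a(z)\in A(z)$ for at least a $\mu$ fraction of the points $z$.
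\end{lemma}

\begin{proof}
Suppose that there are $L'$ of them. The sets $\{(z,a(z)):a(z)\in A(z)\}$ have size at least $\mu q^j$ and pairwise intersections of size at most $\Delta q^{j-1}$. Their union has size at most $Lq^j$. Hence $L\ge L'\mu-L'^2\Delta/(2q)>2L-\frac12$, a contradiction.
\end{proof}

\subsection{Construction}

Assume $\epsilon<1$. Apply Lemma~\ref{lem:smooth} with $\alpha=\epsilon/3$, and Lemma~\ref{lem:verifier} with the given $\delta$. Set
$$L_0=\Big\lceil\frac{4k^2}{r^2}\Big\rceil,\quad\mu=\frac r{2k},\quad L_1=\Big\lceil\frac{2L_0}\mu\Big\rceil,\quad\Lambda=L_1\max\{1,\|K\|_{C^2}\},\quad\eta=\frac\tau{4\Lambda}\le\frac14.$$
These constants do not depend on $q$. We choose the prime $q$ last, large enough in terms of all the other constants and independently of $\varphi$.

\paragraph{Blocks}
Let $\cG^\FF$ be the set of all maps $g:\FF\to\cG$. A {\em block} is a vector $y\in[0,1]^{\cG^\FF\times X}$. Each $b\in\FF$ gives a way to read a block as a vector $y[b]\in[0,1]^X$:
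$$y[b]_j=\E_g\big[y(g,\,g(b)(j))\big].$$
The symmetrization of $y[b]$ has coordinates $\E_g\E_{\sigma\in\cG}[y(g,\sigma(j))]$. It does not depend on $b$, and we denote it by $\bar y$. Define
$$A(y)=\{b\in\FF:\|y[b]-\bar y\|\ge r/2\}.$$

\begin{lemma}\label{lem:bessel}
Every block $y$ satisfies $|A(y)|\le L_0$.
\end{lemma}

\begin{proof}
Use the inner product $\langle y,y'\rangle=\E_g\sum_ly(g,l)y'(g,l)$, for which $\langle y,y\rangle\le k$. Fix $j$, and let
$$e_b(g,l)=\one[g(b)(j)=l]-\Pr_{\sigma\in\cG}[\sigma(j)=l].$$
These vectors have norm at most $1$. They are orthogonal, because the permutations $g(b)$ are independent and uniform. Also $\langle y,e_b\rangle=y[b]_j-\bar y_j$. Bessel's inequality, summed over $j$, gives $\sum_b\|y[b]-\bar y\|^2\le k^2$.
\end{proof}

\paragraph{Local functions}
Let $\Omega=\FF^t\times\FF^4$, and write its elements as $\omega=(\zeta,\beta)$. A {\em view} is a tuple of blocks $\by=(y_\omega)_{\omega\in\Omega}$. A {\em candidate} is a polynomial $a$ on $\Omega$ of degree at most $\Delta$. Put
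$$\xi_a(\by)=\E_\omega\big[y_\omega[a(\omega)]\big],\qquad\bar\by=\E_\omega[\bar y_\omega].$$
For every candidate $a$, the symmetrization of $\xi_a(\by)$ is $\bar\by$. Call $a$ {\em active} at $\by$ if $\|\xi_a(\by)-\bar\by\|\ge r$. Since $\|y[b]-\bar y\|\le\sqrt k$ always holds, an active candidate satisfies
\begin{equation}\label{eq:active}
\Pr_\omega[a(\omega)\in A(y_\omega)]\ge\mu.
\end{equation}
By Lemmas \ref{lem:list} and \ref{lem:bessel}, at most $L_1$ candidates are active at any view.

Let $\cA_\rho$ be the set of candidates $a$ with $(a(e_1,0),\ldots,a(e_t,0))\in\Acc_\rho$, where $e_1,\ldots,e_t$ is the standard basis of $\FF^t$. Define
$$\Psi_\rho(\by)=\hat G(\bar\by)+\sum_{a\in\cA_\rho}K(\xi_a(\by)).$$

Let $w=1/(|\Omega||\cG|^q)$. Each entry of $\by$ enters the coordinates of $\xi_a(\by)$ with nonnegative coefficients of sum $w$, and the same is true for $\bar\by$. The term of an inactive candidate vanishes in a neighborhood of $\by$. If at most one candidate in $\cA_\rho$ is active, then near $\by$ the function $\Psi_\rho$ equals $\hat G(\bar\by)$ or $\hat F(\xi_a(\by))$. Lemma~\ref{lem:smooth} therefore gives the following bounds.
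\begin{equation}\label{eq:table}
\begin{array}{l|ccc}
&\mbox{value}&\mbox{first derivatives (M)}&\mbox{second derivatives}\\ \hline
\mbox{at most one active candidate in }\cA_\rho&\ge\tau&\ge\tau w&\le-\tau w^2\\
\mbox{at every view}&\ge-\Lambda&\ge-\Lambda w&\le\Lambda w^2
\end{array}
\end{equation}

Call a pair $\omega=(\zeta,\beta)$, $\omega'=(\zeta',\beta')$ {\em generic} if $\beta$ and $\beta'$ are linearly independent, and {\em degenerate} otherwise. At most a $q^{-4}+q^{-3}\le1/q$ fraction of the pairs are degenerate. With $s_\omega$ denoting the average entry of $y_\omega$, define the correction
$$R(\by)=k^2\Lambda\;\E_{\omega,\omega'}\Big[\one[(\omega,\omega')\mbox{ is degenerate}]\,(2s_\omega+2s_{\omega'}-s_\omega s_{\omega'})\Big].$$
Then $0\le R\le3k^2\Lambda/q$. The second derivative of $R$ with respect to an entry of $y_\omega$ and an entry of $y_{\omega'}$ is $-2\Lambda w^2$ if the pair is degenerate, including the case $\omega=\omega'$, and $0$ otherwise. The first derivatives of $R$ are nonnegative. For the entries of a block with $\beta=0$ they are at least $2\Lambda w$, because every pair containing this block is degenerate.

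Choose a polynomial $\tilde\Psi_\rho$ with rational coefficients such that
\begin{equation}\label{eq:rational}
\|\tilde\Psi_\rho-(\Psi_\rho+R)\|_{C^2}\le\tau w^2/2.
\end{equation}
The function $\Psi_\rho+R$ depends on $\varphi$ and $\rho$ only through the set $\Acc_\rho\subseteq\FF^t$. So a fixed finite list of polynomials suffices for all inputs. Let $d$ be the largest degree in this list.

\paragraph{The objective}
Let $N=\FF^M\times\cG^\FF$. A vector $\bx\in[0,1]^{N\times X}$ consists of one block $x_z$ for each $z\in\FF^M$, and $\E_z[\bar x_z]=\bar\bp(\bx)$.

Choose $\rho\in\cR$ and $u_1,\ldots,u_4\in\FF^M$ uniformly and independently. With $z_1,\ldots,z_t$ the points associated with $\rho$, define a linear map $\lambda:\Omega\to\FF^M$ by
$$\lambda(\zeta,\beta)=\sum_{i=1}^t\zeta_iz_i+\sum_{i=1}^4\beta_iu_i.$$
It determines the view $\bx\circ\lambda=(x_{\lambda(\omega)})_{\omega\in\Omega}$. Define
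$$\Phi(\bx)=\E_{\rho,u}\big[\tilde\Psi_\rho(\bx\circ\lambda)\big],\qquad\tilde f(S)=\Phi(\one_S).$$
This is an average of $q^{O(M)}$ polynomials of constant size and degree at most $d$. Expanding them and replacing each power of a variable by the variable itself gives the coefficients of $\tilde f$ in time $2^{O(v^\delta)}$.

\subsection{Analysis of the construction}

We use two properties of $\lambda$. First, for a polynomial $Q$ on $\FF^M$ of degree at most $\Delta$, the candidate $Q\circ\lambda$ belongs to $\cA_\rho$ exactly when $\rho$ accepts $Q$. Second, if some points of $\Omega$ have linearly independent $\beta$-parts, then for every fixed $\rho$ their images are independent and uniform in $\FF^M$. In particular, every function $U:\FF^M\to[0,1]^X$ satisfies
\begin{equation}\label{eq:sample}
\E_{\rho,u}\big\|\E_\omega[U(\lambda(\omega))]-\E_z[U(z)]\big\|^2\le k/q,
\end{equation}
because only degenerate pairs contribute when the square is expanded.

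Call $(\rho,u)$ {\em good} for $\bx$ if every candidate in $\cA_\rho$ that is active at $\bx\circ\lambda$ equals $Q\circ\lambda$ for a valid $Q$. We prove the following lemma after deducing the theorem from it.

\begin{lemma}\label{lem:sound}
For every $\bx\in[0,1]^{N\times X}$, every generic pair $\omega,\omega'$ and all $z,z'\in\FF^M$,
$$\Pr\big[(\rho,u)\mbox{ is not good for }\bx\ \big|\ \lambda(\omega)=z,\ \lambda(\omega')=z'\big]\le\eta.$$
\end{lemma}

By averaging, the same bound holds without conditioning. It also holds conditioned on $\lambda(\omega)=z$ alone, provided that $\omega$ has $\beta\ne0$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Suppose that $\varphi$ has at most one satisfying assignment. Then there is at most one valid polynomial, so the first line of (\ref{eq:table}) applies whenever $(\rho,u)$ is good.

{\em Submodularity.} By the chain rule,
$$\frac{\partial^2\Phi}{\partial x_z(g,j)\,\partial x_{z'}(g',j')}
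=\sum_{\omega,\omega'}\E\left[\one[\lambda(\omega)=z,\ \lambda(\omega')=z']\;
\frac{\partial^2\tilde\Psi_\rho}{\partial y_\omega(g,j)\,\partial y_{\omega'}(g',j')}(\bx\circ\lambda)\right].$$
For a degenerate pair, the corresponding derivative of $\Psi_\rho+R$ is always at most $\Lambda w^2-2\Lambda w^2\le-\tau w^2/2$. For a generic pair, Lemma~\ref{lem:sound} and (\ref{eq:table}) bound its conditional expectation by
$$-(1-\eta)\tau w^2+\eta\Lambda w^2\le-\tau w^2/2.$$
By (\ref{eq:rational}), every term of the sum is nonpositive. This holds at every $\bx$, so $\tilde f$ is submodular.

{\em Monotonicity and nonnegativity.} A first derivative of $\Phi$ is a similar sum over single points $\omega$. Suppose that $f$ is monotone. If $\beta=0$, the derivative of $\Psi_\rho+R$ is always at least $\Lambda w$. If $\beta\ne0$, its conditional expectation is at least $(1-\eta)\tau w-\eta\Lambda w\ge\tau w/2$. By (\ref{eq:rational}), $\tilde f$ is monotone. For any $f$, we have in the same way $\E[\Psi_\rho+R]\ge(1-\eta)\tau-\eta\Lambda\ge\tau/2$, and so $\tilde f\ge0$.

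{\em The unsatisfiable case.} Let $S\in\cF_n$ and $\by=\one_S\circ\lambda$. If $(\rho,u)$ is good, then $\Psi_\rho(\by)=\hat G(\bar\by)$. Otherwise these two numbers differ by at most $\Lambda$. We use (\ref{eq:rational}), the bound on $R$, and (\ref{eq:sample}) together with the Lipschitz continuity of $\hat G$. For large $q$ they give
$$\tilde f(S)\le\E[\hat G(\bar\by)]+\eta\Lambda+\tau/2+O(1/q)\le\hat G(\bar\bp(S))+\tau+O(q^{-1/2})\le\gamma+3\alpha.$$

{\em The satisfiable case.} Let $Q$ be the valid polynomial. By (\ref{eq:round}), there are sets $S_z\in\cF$, for $z\in\FF^M$, with $F(\E_z[\one_{S_z}])\ge1-O(1/q)$. Let $S$ be the set whose row $(z,g)$ is the image of $S_z$ under the permutation $g(Q(z))$. Every row is in $\cF$, so $S\in\cF_n$.

For $\bx=\one_S$ we have $x_z[Q(z)]=\one_{S_z}$. The candidate $a=Q\circ\lambda$ belongs to $\cA_\rho$, and at $\by=\bx\circ\lambda$ it gives $\xi_a(\by)=\E_\omega[\one_{S_{\lambda(\omega)}}]$. If $(\rho,u)$ is good, no other candidate in $\cA_\rho$ is active, and so $\Psi_\rho(\by)=\hat F(\xi_a(\by))$. Otherwise these two numbers differ by at most $\Lambda$. Using (\ref{eq:sample}) again,
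$$\tilde f(S)\ge\E[\hat F(\xi_a(\by))]-\eta\Lambda-\tau/2\ge\hat F(\E_z[\one_{S_z}])-\tau-O(q^{-1/2})\ge1-3\alpha.$$

{\em The consequence.} If ${\rm NP}\not\subseteq{\rm RSUBEXP}$, then SAT is not in ${\rm RTIME}(2^{n^{\delta_0}})$ for some $\delta_0>0$. The theorem of Valiant and Vazirani \cite{VV86}, followed by a parsimonious reduction to 3SAT, gives a randomized polynomial-time map from formulas to 3CNF formulas with two properties. Unsatisfiable formulas stay unsatisfiable, and satisfiable ones become uniquely satisfiable with inverse polynomial probability.

Apply our reduction to the result, with error $\epsilon/8$ and with $\delta$ a sufficiently small multiple of $\delta_0$. This fixes $d$. Run the supposed approximation algorithm for its allotted time, and accept if it returns a feasible set of value more than $\gamma+\epsilon/8$. An unsatisfiable formula is never accepted. In the uniquely satisfiable case, the algorithm attains ratio at least $\gamma+\epsilon/2$ with probability at least $\epsilon/2$, and then we accept. Polynomially many repetitions put SAT in ${\rm RTIME}(2^{n^{\delta_0}})$, a contradiction.
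\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $\theta=\eta\mu/(16L_0)$. Let $\cL$ be the set of polynomials $Q$ on $\FF^M$ of degree at most $\Delta$ that satisfy $Q(p)\in A(x_p)$ for at least a $\theta/2$ fraction of the points $p\in\FF^M$. This set depends only on $\bx$. By Lemma~\ref{lem:list}, $|\cL|\le L_2:=\lceil4L_0/\theta\rceil$. Remove the values of these polynomials from the lists:
$$A'(p)=A(x_p)\setminus\{Q(p):Q\in\cL\}.$$
Now every polynomial $Q$ of degree at most $\Delta$ satisfies $Q(p)\in A'(p)$ for less than a $\theta/2$ fraction of the points.

For $i=1,\ldots,L_0$, let $U_i(p)$ be the $i$-th element of $A'(p)$ if there is one, and $p_1^{\Delta+1}$ otherwise. A polynomial of degree at most $\Delta$ agrees with $U_i$ on less than a $\theta/2+(\Delta+1)/q\le\theta$ fraction of the points. By Theorem~\ref{thm:ldt}, the expected best agreement of $U_i$ on a random line is less than $2\theta$. For $p,p'\in\FF^M$, define
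$${\rm agr}(p,p')=\max_c\ \Pr_{s\in\FF}\big[c(s)\in A'(p+sp')\big],$$
where $c$ ranges over the univariate polynomials of degree at most $\Delta$. Summing over $i$, and allowing for the event $p'=0$, we get $\E_{p,p'}[{\rm agr}(p,p')]\le2L_0\theta+1/q$.

From now on, condition on $\lambda(\omega)=z$ and $\lambda(\omega')=z'$. This event has probability $q^{-2M}$ for every fixed $\rho$, so $\rho$ remains uniform. Let
$$Y=\E_{\omega_1,\omega_2\in\Omega}\big[{\rm agr}(\lambda(\omega_1),\lambda(\omega_2))\big].$$
For all but a $2/q$ fraction of the pairs $(\omega_1,\omega_2)$, the $\beta$-parts of $\omega,\omega',\omega_1,\omega_2$ are linearly independent. For such a pair, $(\lambda(\omega_1),\lambda(\omega_2))$ is uniform under our conditioning. Hence
$$\E[Y]\le2L_0\theta+3/q=\eta\mu/8+3/q.$$

Suppose that some active candidate $a$ differs from $Q\circ\lambda$ for all $Q\in\cL$. By (\ref{eq:active}), it satisfies $a(\omega_1)\in A'(\lambda(\omega_1))$ for at least a $\mu-L_2\Delta/q\ge\mu/2$ fraction of the points $\omega_1\in\Omega$. Taking $c(s)=a(\omega_1+s\omega_2)$ in the definition of ${\rm agr}$ shows that $Y\ge\mu/2$. By Markov's inequality, this happens with probability at most $\eta/4+6/(\mu q)$.

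By Lemma~\ref{lem:verifier}, the probability that $\rho$ accepts an invalid member of $\cL$ is at most $4\Delta L_2/q$. If neither of these two events occurs, then $(\rho,u)$ is good. For large $q$, the two probabilities sum to at most $\eta$.
\end{proof}

\appendix

\section{An algebraic encoding of satisfiability}

\begin{proof}[Proof of Lemma~\ref{lem:verifier}]
Let $\kappa=\lceil2/\delta\rceil$, $h=\lceil v^{1/\kappa}\rceil$ and $\Delta=3\kappa$. Add variables that are forced to be false, so that the variables are indexed by $I=[h]^\kappa$. We allow a variable to occur more than once in a clause.

A clause is specified by $(i_1,i_2,i_3)\in I^3$ and a pattern $s\in\{0,1\}^3$. It asks that $w_{i_j}=s_j$ for some $j$, that is, $\prod_j(w_{i_j}-s_j)=0$. For each $i$, add the clause $w_i^2(w_i-1)=0$. Then the solutions $w\in\FF^I$ of these equations are exactly the satisfying assignments.

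Define two arrays indexed by $I^3=[h]^{3\kappa}$. The array $C^s$ is the indicator of the clauses with pattern $s$, and the array $w^s$ has entries $\prod_j(w_{i_j}-s_j)$. The equations become
\begin{equation}\label{eq:clauses}
w^s_i\,C^s_i=0\qquad\mbox{for all }s\in\{0,1\}^3\mbox{ and }i\in I^3.
\end{equation}
For an array $A$ indexed by $[h]^j$, let
$$[A](y_1,\ldots,y_j)=\sum_{i_1,\ldots,i_j}A_{i_1\ldots i_j}\,y_{1,i_1}\cdots y_{j,i_j}$$
be its multilinear form on $(\FF^h)^j$. Split $y\in(\FF^h)^{3\kappa}$ into three parts $y^{(1)},y^{(2)},y^{(3)}\in(\FF^h)^\kappa$. With $\one$ denoting the all-ones array, we have $[w^s](y)=\prod_{j=1}^3\big([w](y^{(j)})-s_j[\one](y^{(j)})\big)$.

Let
$$\FF^M=(\FF^h)^\kappa\oplus\bigoplus_{s\in\{0,1\}^3}(\FF^{h\times h})^{3\kappa},$$
so that $M=\kappa h+24\kappa h^2=O(v^\delta)$. For a polynomial $Q$ on $\FF^M$ of degree at most $\Delta$, let $W$ and $T_s$ be its restrictions to the nine summands. Consider the following identities, for all $s\in\{0,1\}^3$:
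\begin{enumerate}
\item $Q(y,(Y^s)_s)=W(y)+\sum_sT_s(Y^s)$.
\item $W(c_1y_1,\ldots,c_\kappa y_\kappa)=c_1\cdots c_\kappa\,W(y)$ and $T_s(c_1Y_1,\ldots,c_{3\kappa}Y_{3\kappa})=c_1\cdots c_{3\kappa}\,T_s(Y)$.
\item $T_s\big(y_1(y'_1)^\top,\ldots,y_{3\kappa}(y'_{3\kappa})^\top\big)=[C^s](y')\prod_{j=1}^3\big(W(y^{(j)})-s_j[\one](y^{(j)})\big)$.
\item $T_s({\rm diag}(y_1),\ldots,{\rm diag}(y_{3\kappa}))=0$.
\end{enumerate}
Let $\cR$ be the set of assignments to the $O(M)$ variables in these identities. At a given $\rho$, the identities involve the values of $Q$ at a constant number $t$ of points. Let $\Acc_\rho$ consist of the tuples of values that satisfy all of them. Each identity has degree at most $4\Delta<q$ in $\rho$. So either all of them hold as identities of polynomials, and $Q$ is valid, or $Q$ is accepted by at most a $4\Delta/q$ fraction of $\cR$.

It remains to describe the valid polynomials. Identity 2 says that $W$ and the $T_s$ are multilinear forms in their vector and matrix arguments. Thus $W=[w]$ for a unique $w\in\FF^I$. The form $T_s$ has coefficients $T_s[i,i']$, where $i\in I^3$ lists the row indices and $i'\in I^3$ lists the column indices. Identity 3 says that $T_s[i,i']=w^s_iC^s_{i'}$. Together with identity 1, this determines $Q$ from $w$, and every $w$ arises in this way. Identity 4 says that $T_s[i,i]=0$ for all $i$, which is (\ref{eq:clauses}). Hence the valid polynomials are in bijection with the satisfying assignments.
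\end{proof}

\begin{thebibliography}{99}

\bibitem{AL26} V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

\bibitem{ACD13} E. Arias-Castro, E. Cand\`es and M. Davenport. On the fundamental limits of adaptive sensing. {\em IEEE Transactions on Information Theory} 59, 2013.

\bibitem{ALMSS98} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. {\em Journal of the ACM} 45, 1998.

\bibitem{AS03} S. Arora and M. Sudan. Improved low-degree testing and its applications. {\em Combinatorica} 23, 2003.

\bibitem{Aus10} P. Austrin. Improved inapproximability for submodular maximization. arXiv:1004.3777, 2010.

\bibitem{BFNS12} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. {\em Proc. IEEE FOCS}, 2012.

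\bibitem{DV12} S. Dobzinski and J. Vondr\'ak. From query complexity to computational complexity. {\em Proc. ACM STOC}, 1107--1116, 2012.

\bibitem{Du26} D. Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027, 2026.

\bibitem{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. {\em Journal of the ACM} 45, 1998.

\bibitem{FMV07} U. Feige, V. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. {\em Proc. IEEE FOCS}, 461--471, 2007.

\bibitem{FK26} M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

\bibitem{HKSS23} P. Harsha, M. Kumar, R. Saptharishi and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752, 2023.

\bibitem{Kho06} S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. {\em SIAM Journal on Computing} 36, 2006.

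\bibitem{Lor53} G. G. Lorentz. {\em Bernstein Polynomials}. University of Toronto Press, 1953.

\bibitem{NW78} G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. {\em Mathematics of Operations Research} 3, 1978.

\bibitem{Thr26} The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790.

\bibitem{OV11} S. Oveis Gharan and J. Vondr\'ak. Submodular maximization by simulated annealing. {\em Proc. ACM-SIAM SODA}, 2011. arXiv:1007.1632.

\bibitem{VV86} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. {\em Theoretical Computer Science} 47, 1986.

\bibitem{Von13} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. {\em SIAM Journal on Computing} 42, 2013. arXiv:1110.4860.

\end{thebibliography}

\end{document}
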